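\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Nul}{\mathscr{N}}
\newcommand{\Ran}{\mathscr{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wtd}{\widetilde}
\newcommand{\wht}{\widehat}
\newcommand{\wir}{\omega_{\mathrm{ir}}}
\newcommand{\wneq}{\omega_{\mathrm{neq}}}
\newcommand{\bjbdp}{\textsc{bjbdp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Bd}{BlkDiag}
\DeclareMathOperator{\Off}{Off}

\title{Identification of Matrix Joint Block Diagonalization by Rounding Traces}
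\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blind joint block diagonalization problem (\bjbdp) asks for a common factorization
$C_i=A\Sigma_iA^{\T}$ with the largest possible number of diagonal blocks. The main theorem of Cai and Li
asserts that their bi-block diagonalization method recovers the block sizes and the diagonalizer from noisy
data. We give a short proof, with the same noise conditions and error bound, in which a trace identity and
the integrality of rank replace eigenvalue perturbation theory. One correction to the statement is
unavoidable: a $3\times3$ example shows that the method merges blocks when its threshold is too small.
We prove exact recovery of the block sizes once the threshold exceeds a multiple of the noise level, and we
prove the error bound for every threshold. The noiseless theorem is also proved, without its
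``almost surely'' qualification.
\end{abstract}

\section{Introduction}

Joint block diagonalization is the algebraic step in separating a linear mixture into independent groups of
signals. When the group sizes are unknown and the data are noisy, one must recover both a partition and a
matrix. Cai and Li~\cite{CL} proposed a recursive method for this task, with guarantees for exact data
\cite[Theorem~2.6]{CL} and, as their main result, for noisy data \cite[Theorem~2.8]{CL}.
This paper gives elementary proofs of these guarantees.

\subsection{Problem Statement}

Let $C_1,\dots,C_m\in\R^{d\times d}$, not all zero, and let $\tau=(p_1,\dots,p_\ell)$ be a list of positive
integers with sum $p$. A matrix $A=[A_1,\dots,A_\ell]\in\R^{d\times p}$ of rank $p$ is a
\emph{$\tau$-block diagonalizer} if
\begin{equation}\label{eq:model}
C_i=A\Sigma_iA^{\T},\qquad \Sigma_i=\diag(\Sigma_i^{(1)},\dots,\Sigma_i^{(\ell)}),\qquad
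\Sigma_i^{(j)}\in\R^{p_j\times p_j}.
\end{equation}
The pair $(\tau,A)$ \emph{solves} the \bjbdp\ if no diagonalizer with $p$ columns has more than $\ell$ blocks.

\medskip\noindent\textbf{Uniqueness.}\quad
Multiplying each $A_j$ on the right by a nonsingular matrix and reordering the blocks gives an
\emph{equivalent} solution. The solution is \emph{unique} if every solution arises in this way.

\medskip\noindent\textbf{Identifiability.}\quad
We observe $\wtd C_i=C_i+E_i$. The aim is to find $\tau$ up to order and to approximate $A$ up to equivalence.

\subsection{Blocks of Size One: A Case Study}

The idea is easiest to see when all $p_j=1$. Each computed block determines a projector $P$, in general
oblique, which is nearly diagonal in the true coordinates. The diagonal of $P=P^2$ reads
\[
P_{aa}(1-P_{aa})=\sum_{b\ne a}P_{ab}P_{ba}.
\]
So rounding the diagonal entries to $0$ or $1$ changes the trace only to second order. The trace is an integer
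before and after rounding, and hence does not change at all. The entries rounded to $1$ name the true blocks
that make up the computed block. For larger blocks, we round the average diagonal entry of each block.

\subsection{A Short Review and Our Contribution}

Maehara and Murota~\cite{MM} gave an error-controlled method for orthogonal diagonalizers. Cai and
Liu~\cite{CaiLiu} treated the nonorthogonal case through the equations $D_iX=X^{\T}D_i$ and their near-null
space, and characterized uniqueness. Cai and R.-C.~Li~\cite{CRL} introduced the two moduli used below and
bounded the error when the partition is known. The correspondence between decompositions and idempotents
goes back to Harrison~\cite{Har}; see \cite{FHH} for sets of symmetric matrices. A related noisy decomposition
problem is treated by a different algorithm in~\cite{CGKMS}.

The only earlier proof of \cite[Theorem~2.8]{CL} that we know is the original one. It encodes the computed blocks
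in a matrix with equally spaced eigenvalues, and matches spectra using Schur's inequality and a spectral
variation theorem of Sun~\cite{Sun}. Its description of the output rests on a separate analysis of a quartic
optimization problem, by Lagrange multipliers and perturbation of the roots of a cubic.

We keep the opening reduction of \cite{CL}, which moves the residual to the true coordinates and applies the
moduli. All the tools just listed are then replaced by the rounding argument of Lemma~\ref{lem:round}.
Rounding the diagonal of an orthogonal projection at $1/2$ and extracting an integer is familiar from
Kadison's work~\cite{Kad}; our lemma is an elementary block version for oblique projections. The same trace
identity shows that true blocks are not merged, a step which is missing from \cite{CL}. No result of
\cite{CL} is assumed.

Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives the counterexample, and
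Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}\quad
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a tuple,
$\|(F_i)\|_F^2=\sum_i\|F_i\|_F^2$. For a diagonal matrix, $\|\cdot\|_*$ is the sum of the absolute values of the
entries. We write $\Ran(A)$ for the range of $A$, and $\underline C$ for the vertical stack of
$C_1,C_1^{\T},\dots,C_m,C_m^{\T}$. The coordinate projector onto block $j$ of $\tau$ is $Q_j$, and $\wht Q_k$ is
defined likewise for a second partition $\hat\tau$. The $\tau$-blocks of $X$ are $X_{jl}$, and
$\Bd(X)=\sum_jQ_jXQ_j$, $\Off(X)=X-\Bd(X)$. A matrix $\sum_j\lambda_jQ_j$ is called \emph{block scalar}.

\section{Main Results}\label{sec:main}

\subsection{Identification of $\Ran(A)$}

Let $\tilde\phi_1\ge\dots\ge\tilde\phi_d$ be the singular values of $\underline{\wtd C}$, and let $\wtd V$ hold
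its leading $p$ right singular vectors. As in \cite[Theorem~2.8]{CL}, we assume for noisy data that $p$ has been
determined correctly. Put
\[
\nu=\|\underline E\|,\qquad \epsilon=\nu/\tilde\phi_p,\qquad Z=\wtd V^{\T}A .
\]
The following is a form of the standard $\sin\Theta$ estimate \cite{Wed}, \cite[Theorem~2.2]{CL}.

\begin{lemma}\label{lem:range}
If $\epsilon<1$, then $\sigma_{\min}(Z)\ge\sqrt{1-\epsilon^2}\,\sigma_{\min}(A)$, and every matrix
$\wht A=\wtd VZW$ satisfies
\[
\|\wht A-AW\|_F\le\frac{\epsilon}{\sqrt{1-\epsilon^2}}\,\|\wht A\|_F .
\]
\end{lemma}

\subsection{Identification of the Block Diagonal Structure}

\begin{definition}
For $\cD=\{D_i\}_{i=1}^m\subset\R^{q\times q}$, let $L_{\cD}(X)=(D_iX-X^{\T}D_i)_{i=1}^m$, and let $\Nul(\cD)$ be the
kernel of $L_{\cD}$. For $\delta\ge0$, let $\Nul_\delta(\cD)$ be the span of the right singular vectors of $L_{\cD}$
with singular value at most $\delta$. We call $X$ \emph{feasible} if
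\[
X\in\Nul_\delta(\cD),\qquad \tr X=0,\qquad \tr X^2=q.
\]
\end{definition}

\noindent\textbf{Bi-block diagonalization} \cite[Algorithms~1--4]{CL}, with threshold $\delta\ge0$.
\begin{enumerate}
\item Set $\wtd B_i=\wtd V^{\T}\wtd C_i\wtd V$, $\wht Z=I_p$ and $\hat\tau=(p)$.
\item For a block of $\hat\tau$, let $\cD$ consist of the corresponding diagonal blocks of the matrices
$\wht Z^{-1}\wtd B_i\wht Z^{-\T}$. If $\cD$ has a feasible matrix, choose one and factor it over $\R$ as
$X=U\diag(\Gamma_1,\Gamma_2)U^{-1}$, where $\Gamma_1,\Gamma_2$ have disjoint spectra. Split the block accordingly, and
multiply its block column of $\wht Z$ on the right by $U^{-\T}$.
\item Repeat step~2 until no block has a feasible matrix. Return $\hat\tau=(\hat p_1,\dots,\hat p_{\hat\ell})$ and
$\wht A=\wtd V\wht Z$.
\end{enumerate}

The real parts of the eigenvalues of a feasible $X$ have sum $0$ and sum of squares at least $q$. They therefore
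have a gap of length at least $1/q$, so the factorization in step~2 exists. In \cite{CL}, $X$ is chosen to
minimize $\tr X^4$. Our results hold for every choice, and so we need not study this minimization.

\subsubsection{The Noiseless Case}

\begin{theorem}\label{thm:exact}
Let $(\tau,A)$ be the unique solution of the \bjbdp. Then $p=\rank\underline C$. If all $E_i=0$ and $\delta=0$,
every run of the method returns a solution equivalent to $(\tau,A)$.
\end{theorem}

\subsubsection{The Noisy Case}

Write $\Sigma=\{\Sigma_i\}_{i=1}^m$. As in \cite[Theorem~2.8]{CL}, we assume
\begin{equation}\label{eq:scalar}
\Nul\big(\{\Sigma_i^{(j)}\}_{i=1}^m\big)=\R I_{p_j}\qquad(1\le j\le\ell).
\end{equation}

\begin{definition}
The modulus $\wir$ is the minimum of $\|L_\Sigma(X)\|_F/\|X\|_F$ over nonzero block diagonal $X$ whose blocks
have trace zero. The modulus $\wneq$ is the minimum of the same ratio over nonzero $X$ with $\Bd(X)=0$.
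An empty minimum is $\infty$.
\end{definition}

Up to signs and the order of coordinates, the matrices $G_{jj}$ and $G_{jk}$ of \cite{CL} represent $L_\Sigma$ on
the block $(j,j)$ and on the pair of blocks $(j,k),(k,j)$. Thus these are the moduli of \cite{CL}. They are
positive by \eqref{eq:scalar} and, for a unique solution, by Lemma~\ref{lem:unique}.

Suppose $\epsilon<1$, as the bound in \cite{CL} requires. At termination, put $W=Z^{-1}\wht Z$, and let
$\wht\Sigma_i=\diag(\wht\Sigma_i^{(1)},\dots,\wht\Sigma_i^{(\hat\ell)})$ be the $\hat\tau$-block diagonal part of
$\wht Z^{-1}\wtd B_i\wht Z^{-\T}$. Let $C\ge0$, $\kappa$ and $c$ be any numbers with
\begin{equation}\label{eq:const}
\sum_{i=1}^m\|\wtd B_i-\wht Z\wht\Sigma_i\wht Z^{\T}\|_F^2\le C\nu^2,\qquad
\|W\|\,\|W^{-1}\|\le\kappa,\qquad \|W\|\le c .
\end{equation}
These constants are left unspecified in the statement of \cite[Theorem~2.8]{CL}, and \eqref{eq:const} is the
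meaning they have in its proof, where $Y=W^{-\T}$. As there, set
\[
r=\frac{\sqrt{2(d+2C)}\;\tilde\phi_p\,\epsilon}{\sigma_{\min}^2(A)(1-\epsilon^2)},\qquad
g_s=\frac{\sqrt{2s}}{(\hat\ell-1)\kappa\sqrt p}-\max\Big\{\frac{\kappa}{\wneq},\frac1{\wir}\Big\}\,r
\quad(s=1,2),
\]
with $g_s=\infty$ if $\hat\ell=1$.

\begin{theorem}\label{thm:noisy}
Let $(\tau,A)$ be the unique solution of the \bjbdp. Assume \eqref{eq:scalar}, $\epsilon<1$ and $g_1>0$.

\smallskip\noindent\textbf{(I)} There is a partition of $\{1,\dots,\ell\}$ into nonempty sets
$S_1,\dots,S_{\hat\ell}$ with $\hat p_k=\sum_{j\in S_k}p_j$. If
\begin{equation}\label{eq:threshold}
\delta\ge18\,\kappa\,\|W^{-1}\|^2\,r,
\end{equation}
then every $S_k$ is a singleton. That is, $\hat\ell=\ell$ and $\hat\tau$ is a rearrangement of $\tau$.

\smallskip\noindent\textbf{(II)} List the blocks of $A$ in the order $S_1,\dots,S_{\hat\ell}$. If $g_2>r/\wir$, then,
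whether or not \eqref{eq:threshold} holds, some $\hat\tau$-block diagonal matrix $D$ satisfies
\begin{equation}\label{eq:error}
\|\wht A-AD\|_F\le\frac{c\,r/\wneq}{g_2-r/\wir}\,\|A\|+\frac{\epsilon}{\sqrt{1-\epsilon^2}}\,\|\wht A\|_F .
\end{equation}
\end{theorem}

\begin{remark}
When the $S_k$ are singletons, \eqref{eq:error} implies the bound of \cite[Theorem~2.8]{CL} after a permutation
of block columns. Indeed, $\|A\|\le\|A\|_F$ and $\epsilon/\sqrt{1-\epsilon^2}\le\epsilon^2/\sqrt{1-\epsilon^2}+\epsilon$.
The only added hypothesis is \eqref{eq:threshold}. Section~\ref{sec:example} shows that the conclusion
$\hat\ell=\ell$ is false without a lower bound on $\delta$.
\end{remark}

In \cite{CL} the bound is read as $O(\epsilon)$ by regarding $C,\kappa,c$ as constants, although they depend on
the output. The next supplement justifies this reading, and shows that \eqref{eq:threshold} only asks $\delta$ to
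exceed a fixed multiple of the noise level. It is not used in the proofs of the two theorems.

\begin{proposition}\label{prop:const}
Assume uniqueness and \eqref{eq:scalar}. In every split, take each of the two block columns of $U$ orthonormal and
the two spectra at least $1/q$ apart, as is always possible. There are $K,\delta_0>0$, depending only on $A$ and
$\Sigma$, with the following property. If $K\nu\le\delta\le\delta_0$, then \eqref{eq:const} holds with $C,\kappa,c$
depending only on $A$ and $\Sigma$, all conditions of Theorem~\ref{thm:noisy} including \eqref{eq:threshold} are met,
and the right side of \eqref{eq:error} is $O(\epsilon)$.
\end{proposition}

\section{An Example}\label{sec:example}

Let $d=p=3$, $m=4$, $A=I_3$ and $0<t<1/2$. With $e_1,e_2,e_3$ the standard basis, take
\[
C_i=e_ie_i^{\T},\quad E_i=0\quad(i=1,2,3),\qquad C_4=0,\quad E_4=t(e_1e_2^{\T}+e_2e_1^{\T}).
\]
Then $\|L_\Sigma(X)\|_F^2=2\|\Off(X)\|_F^2$. By Lemma~\ref{lem:idem}, the solution with $\tau=(1,1,1)$ is unique.
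Moreover \eqref{eq:scalar} holds, $\wneq=\sqrt2$, $\wir=\infty$, $\nu=\sqrt2\,t$ and $\epsilon=t$. We may take
$\wtd V=I_3$, and then
\[
\|L_{\{\wtd B_i\}}(X)\|_F^2=2\|\Off(X)\|_F^2+2t^2\big((X_{11}-X_{22})^2+X_{13}^2+X_{23}^2\big).
\]
The singular values of this map are $0,0,2t$ and six numbers not less than $\sqrt2$.

Let $0\le\delta<2t$. The feasible matrices are $\pm\diag(1,1,-2)/\sqrt2$, and both minimize $\tr X^4$. The method
splits off the third coordinate, with $U=I_3$. On the remaining block the singular values are
$0,2t,\sqrt2,\sqrt2$. Hence $\Nul_\delta=\R I_2$ and the method stops, with $W=I_3$ and zero residual.

For any fixed $C\ge0$ and $\kappa\ge1$ we have $g_1\to\sqrt{2/3}/\kappa>0$ as $t\to0$, and yet
$\hat\ell=2<3=\ell$. This contradicts part~(I) of \cite[Theorem~2.8]{CL} as printed. The failure occurs for every
$\delta<\sqrt2\,\nu$, so the condition $\delta\ge K\nu$ has the right order. It also occurs for the value
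$\delta=\tilde\phi_{p+1}$ used in the original proof: bordering the matrices by a zero row and column gives $d=4$
and $\tilde\phi_4=0$.

\section{Conclusion}\label{sec:concl}

Rounding the block traces of the computed projectors matches the computed blocks with the true ones. The error
bound then follows by inverting a matrix close to the identity. Neither step depends on how the splits were
found. The method enters only through its stopping rule, which prevents merged blocks when the threshold is a
large enough multiple of the noise level.

\bigskip\noindent{\large\bf Appendix}

\section{Preliminary}

The first lemma is the tool for the noisy case.

\begin{lemma}[Rounding]\label{lem:round}
Let $P=P^2\in\R^{p\times p}$. Put
\[
\lambda_j=\frac{\tr P_{jj}}{p_j},\qquad \Lambda=\sum_j\lambda_jQ_j,\qquad N=P-\Lambda,\qquad
J=\sum_{j:\ \lambda_j\ge1/2}Q_j .
\]
Then
\begin{equation}\label{eq:trace}
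p_j\lambda_j(1-\lambda_j)=\tr(Q_jN^2)\qquad(1\le j\le\ell).
\end{equation}
Consequently $\|\Lambda-J\|_*\le2\|N\|_F^2$ and $\|\Lambda-J\|\le\|N\|_F$.
\end{lemma}

\begin{proof}
Take the trace of the $(j,j)$ block of $\Lambda+N=(\Lambda+N)^2$. The terms linear in $N$ vanish because
$\tr N_{jj}=0$, and \eqref{eq:trace} remains. Writing $n_{ab}$ for the entries of $N$, we get
\[
\sum_jp_j|\lambda_j(1-\lambda_j)|\le\sum_{a,b}|n_{ab}n_{ba}|\le\|N\|_F^2 .
\]
If $s$ is the distance from $\lambda\in\R$ to the nearer of $0$ and $1$, then the distance to the other is at least
$\max\{1/2,s\}$. So $|\lambda(1-\lambda)|\ge\max\{s/2,s^2\}$, which gives both bounds.
\end{proof}

The other two lemmas concern exact data; compare \cite{CaiLiu,FHH}. A \emph{complete family} is a list of nonzero
real idempotents with pairwise products zero and sum $I$. Choosing bases of their ranges shows that the complete
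families are exactly the lists $(W^{-\T}\wht Q_kW^{\T})_k$, with $W$ nonsingular and $\hat\tau$ a partition.

\begin{lemma}\label{lem:idem}
The matrices $W^{-1}D_iW^{-\T}$ are all $\hat\tau$-block diagonal if and only if every
$P_k=W^{-\T}\wht Q_kW^{\T}$ lies in $\Nul(\cD)$. Also, $\Nul(\cD)$ contains the product of any two commuting
members, and hence the real spectral projectors of each member.
\end{lemma}

\begin{proof}
With $M_i=W^{-1}D_iW^{-\T}$ we have $D_iP_k-P_k^{\T}D_i=W(M_i\wht Q_k-\wht Q_kM_i)W^{\T}$. For $X,X'\in\Nul(\cD)$ we
have $D_iXX'=(X'X)^{\T}D_i$. Finally, $I\in\Nul(\cD)$, and a real spectral projector of $X$ is a real polynomial in $X$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $(\tau,A)$ is the unique solution, then every $X\in\Nul(\Sigma)$ is $\tau$-block diagonal, and
$\rank\underline C=p$.
\end{lemma}

\begin{proof}
For small $s\ne0$, the eigenvalues of $X_s=\sum_jjQ_j+sX\in\Nul(\Sigma)$ form $\ell$ clusters near $1,\dots,\ell$. By
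Lemma~\ref{lem:idem}, their spectral projectors define a diagonalizer $AW$ with $\ell$ blocks. By uniqueness, these
projectors are the $Q_j$ in some order. So each $Q_j$ commutes with $X_s$, and hence with $X$.

Suppose $\underline\Sigma v=0$ for a unit vector $v$. Then $vw^{\T}\in\Nul(\Sigma)$ for every $w$, which forces
$\ell=1$. If $p>1$, the family $vv^{\T},\,I-vv^{\T}$ contradicts the maximality of $\ell$. If $p=1$, all $C_i$
vanish, which was excluded. So $\underline\Sigma$ has rank $p$, and so does
$\underline C=\diag(A,\dots,A)\,\underline\Sigma A^{\T}$.
\end{proof}

\section{Proof}

\subsection{Proof of Lemma~\ref{lem:range}}

Let $[V,V_\perp]$ be orthogonal with $\Ran(V)=\Ran(A)$, and let $\wtd U$ hold the left singular vectors that go
with $\wtd V$. Since $\underline CV_\perp=0$,
\[
\diag(\tilde\phi_1,\dots,\tilde\phi_p)\,\wtd V^{\T}V_\perp=\wtd U^{\T}\underline EV_\perp .
\]
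Thus $\|\wtd V^{\T}V_\perp\|\le\epsilon$, and the square matrix $\wtd V^{\T}V$ has no singular value below
$\sqrt{1-\epsilon^2}$. For $x\in\Ran(A)$ this gives $\|\wtd V^{\T}x\|\ge\sqrt{1-\epsilon^2}\,\|x\|$, which proves the
first claim. It also gives
\[
\|x-\wtd V\wtd V^{\T}x\|\le\epsilon\|x\|\le\frac{\epsilon}{\sqrt{1-\epsilon^2}}\,\|\wtd V\wtd V^{\T}x\| .
\]
Apply this to the columns of $AW$, noting that $\wtd V\wtd V^{\T}AW=\wht A$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Lemma~\ref{lem:unique} gives $\rank\underline C=p$, so $\Ran(\wtd V)=\Ran(A)$ and $\wht A=AW$ with $W=Z^{-1}\wht Z$.
By Lemma~\ref{lem:idem}, every split is exact, and the matrices $P_k=W^{-\T}\wht Q_kW^{\T}$ lie in $\Nul(\Sigma)$. They
commute with the $Q_j$ by Lemma~\ref{lem:unique}. The nonzero products $Q_jP_k$ therefore form a complete family in
$\Nul(\Sigma)$. By maximality there are at most $\ell$ of them, hence exactly one for each $j$. So each $P_k$ is a
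sum of some of the $Q_j$.

Suppose that $P_k$ has a summand $Q_j\ne P_k$. Then $W^{\T}Q_jW^{-\T}$ is supported on the $k$th diagonal block of
$\hat\tau$. There it is an idempotent $R\ne0,I$ in $\Nul(\cD)$, where $\cD$ is the $k$th output block. A multiple of
$R-(\tr R/\hat p_k)I$ is then feasible, contrary to the stopping rule. So the $P_k$ are the $Q_j$ in some order.
This says that $W$ is block diagonal up to the order of its block columns. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $P_k=W^{-\T}\wht Q_kW^{\T}$. These idempotents have sum $I$ and traces $\hat p_k$, and
$\|P_k-\frac12I\|\le\kappa/2$. Let $\Lambda_k,N_k,J_k$ be the matrices that Lemma~\ref{lem:round} attaches to $P_k$,
and write $J_k=\sum_{j\in S_k}Q_j$. Put
\[
\eta=r/\sqrt2,\qquad \alpha=\kappa\eta/\wir,\qquad \beta=\kappa\eta/\wneq,\qquad \theta=\max\{\alpha,\beta\}.
\]
If $\hat\ell=1$, then $J_1=I$ and $N_1=0$, and Lemma~\ref{lem:range} gives (II) with $D=W$. In Steps~2 and~3 we may
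therefore assume $p\ge\hat\ell\ge2$. Since $\kappa\ge1$, the definition of $g_s$ then gives
\begin{equation}\label{eq:g}
\frac{\kappa}{\sqrt2}\,g_1\le\frac1{\sqrt p}-\theta,\qquad
\frac{\kappa}{\sqrt2}\Big(g_2-\frac r{\wir}\Big)\le\frac{1-\theta-\alpha}{\hat\ell-1}.
\end{equation}

\medskip\noindent\textbf{Step 1: each $P_k$ is nearly block scalar.}\quad
Define $F_i$ by
\begin{equation}\label{eq:F}
\Sigma_i+F_i=W\wht\Sigma_iW^{\T}.
\end{equation}
Then $ZF_iZ^{\T}=(\wht Z\wht\Sigma_i\wht Z^{\T}-\wtd B_i)+\wtd V^{\T}E_i\wtd V$. Also
$\sum_i\|E_i\|_F^2=\frac12\|\underline E\|_F^2\le d\nu^2/2$. By \eqref{eq:const} and Lemma~\ref{lem:range},
\[
\|(F_i)\|_F\le\frac{(\sqrt C+\sqrt{d/2})\,\nu}{\sigma_{\min}^2(A)(1-\epsilon^2)}\le\eta .
\]
By \eqref{eq:F} we have $(\Sigma_i+F_i)P_k=P_k^{\T}(\Sigma_i+F_i)$, that is,
\[
\Sigma_iP_k-P_k^{\T}\Sigma_i=(P_k-\tfrac12I)^{\T}F_i-F_i(P_k-\tfrac12I).
\]
Hence $\|L_\Sigma(P_k)\|_F\le\kappa\eta$. The map $L_\Sigma$ annihilates $\Lambda_k$, and it respects the division
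into block diagonal and off-block diagonal parts. So
$\wir^2\|\Bd(N_k)\|_F^2+\wneq^2\|\Off(P_k)\|_F^2\le\kappa^2\eta^2$, where a term with an infinite modulus is absent.
Therefore
\begin{equation}\label{eq:near}
\|\Bd(N_k)\|_F\le\alpha,\qquad\|\Off(P_k)\|_F\le\beta,\qquad\|N_k\|_F\le\theta .
\end{equation}

\medskip\noindent\textbf{Step 2: the sets $S_k$ form a partition.}\quad
From $g_1>0$ and \eqref{eq:g} we get $\theta^2<1/p$. Lemma~\ref{lem:round} gives
\[
\|\Lambda_k-J_k\|_*<2/p\le1 .
\]
The integers $\tr J_k$ and $\tr\Lambda_k=\hat p_k$ are thus equal, so $\hat p_k=\sum_{j\in S_k}p_j$. Next,
$I-\sum_kJ_k=\sum_k(\Lambda_k-J_k)$ is a diagonal integer matrix with trace zero and
$\|\cdot\|_*<2\hat\ell/p\le2$. Such a matrix is zero. So each $j$ lies in exactly one $S_k$, which proves the first
assertion of (I).

\medskip\noindent\textbf{Step 3: the error bound.}\quad
Order the true blocks as in (II), so that $J_k=\wht Q_k$. Let $D=\sum_kJ_kWJ_k$ and $H=W-D$. Write
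\[
P_k^{\T}=J_k+M_k+R_k,\qquad R_k=\Off(P_k)^{\T}.
\]
The matrix $M_k$ is $\tau$-block diagonal, so it commutes with $J_k$. By Lemma~\ref{lem:round} and \eqref{eq:near},
$\|M_k\|\le\theta+\alpha$, which is less than $1$ by \eqref{eq:g}. Multiplying $WJ_k=P_k^{\T}WJ_k$ on the left by
$I-J_k$ gives
\[
(I-M_k)HJ_k=(I-J_k)R_kWJ_k .
\]
Thus $(1-\theta-\alpha)\|HJ_k\|_F\le\|R_kWJ_k\|_F$. Different $k$ occupy different columns, and $\sum_kR_k=0$. Hence
\[
(1-\theta-\alpha)\|H\|_F\le\Big\|\sum_kR_kWJ_k\Big\|_F=\Big\|\sum_{k\ge2}R_kW(J_k-J_1)\Big\|_F\le(\hat\ell-1)\beta c .
\]
By \eqref{eq:g}, $\|H\|_F\le(c\,r/\wneq)/(g_2-r/\wir)$. Now (II) follows from $\wht A-AD=AH+(\wht A-AW)$ and
Lemma~\ref{lem:range}.

\medskip\noindent\textbf{Step 4: no blocks are merged.}\quad
Assume \eqref{eq:threshold}, and suppose that $|S_k|\ge2$. We construct a feasible matrix for the output block
$\cD=\{\wht\Sigma_i^{(k)}\}_{i=1}^m$, contrary to the stopping rule. Put $q=\hat p_k$ and $N=N_k$. Choose $j\in S_k$
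with $p_j\le q/2$, and let $\lambda\ge1/2$ be the coefficient of $Q_j$ in $\Lambda_k$. Either $\hat\ell=1$ and $N=0$,
or $p\ge3$ and $\theta^2<1/p$. In both cases $\|N\|_F^2\le1/3$.

Let $W_k$ and $Y_k$ be the $k$th $\hat\tau$-block columns of $W$ and $W^{-\T}$, so that $P_k=Y_kW_k^{\T}$. Put
$X=W_k^{\T}Q_jY_k$. Since $Q_j$ commutes with $\Sigma_i$, equation \eqref{eq:F} gives
\[
\wht\Sigma_i^{(k)}X-X^{\T}\wht\Sigma_i^{(k)}=Y_k^{\T}(F_iQ_j-Q_jF_i)Y_k .
\]
As $\|F_iQ_j-Q_jF_i\|_F\le\|F_i\|_F$ and $18\sqrt2>25$, we obtain
$\|L_{\cD}(X)\|_F\le\|W^{-1}\|^2\eta\le\delta/(25\kappa)$.

We have $\tr X=\tr(Q_jP_k)=p_j\lambda$ and $\tr X^2=\tr\big((Q_jP_k)^2\big)=p_j\lambda^2+\tr(N_{jj}N_{jj})$. So the
traceless part $X_0=X-(p_j\lambda/q)I$ satisfies, by $p_j\le q/2$ and \eqref{eq:trace},
\begin{align*}
\tr X_0^2\ge\frac{p_j\lambda^2}2+\tr(N_{jj}N_{jj})
&=\frac{p_j\lambda}2+\frac12\Big(\tr(N_{jj}N_{jj})-\sum_{l\ne j}\tr(N_{jl}N_{lj})\Big)\\
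&\ge\frac{p_j}4-\frac{\|N\|_F^2}2\ge\frac{p_j}{12}.
\end{align*}
Also $\|X_0\|_F\le\|X\|_F\le\kappa\sqrt{p_j}$. Write $X_0=X_1+X_2$ with $X_1\in\Nul_\delta(\cD)$ and
$X_2\perp\Nul_\delta(\cD)$. Since $I\in\Nul_\delta(\cD)$, both terms have trace zero. If $X_2\ne0$, then
$\delta\|X_2\|_F<\|L_{\cD}(X_2)\|_F\le\|L_{\cD}(X)\|_F$. So in all cases $\|X_2\|_F\le1/(25\kappa)$, and
\[
\tr X_1^2\ge\tr X_0^2-2\|X_0\|_F\|X_2\|_F-\|X_2\|_F^2\ge p_j\Big(\frac1{12}-\frac2{25}-\frac1{625}\Big)>0 .
\]
A multiple of $X_1$ is therefore feasible. This contradiction completes the proof of (I). \qed

\subsection{Proof of Proposition~\ref{prop:const}}

Let $\nu,\delta\le\delta_0$, with $\delta_0$ sufficiently small. All implied constants depend only on $A$ and $\Sigma$.
For $S\subset\{1,\dots,\ell\}$ write $\Sigma_i^S=\diag(\Sigma_i^{(j)})_{j\in S}$. We claim that every block met by the
method has the form
\begin{equation}\label{eq:inv}
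D_i=T\Sigma_i^ST^{\T}+O(\nu),\qquad\|T\|,\ \|T^{-1}\|=O(1).
\end{equation}
Since $\rank\underline C=p$, we have $\epsilon=O(\nu)$. So \eqref{eq:inv} holds at the start with $T=Z$, by
Lemma~\ref{lem:range}.

Consider a split of such a block. Without the error term, the kernel of $L_{\cD}$ consists of the matrices
$T^{-\T}\Lambda T^{\T}$ with $\Lambda$ block scalar, and its nonzero singular values are bounded below, because both
moduli are positive. A perturbation moves singular values by at most its norm. So each singular value of
$L_{\cD}$ is either $O(\nu)$ or larger than $\delta_0$. For feasible $X$ it follows that $X'=T^{\T}XT^{-\T}$ is within
$O(\nu)\|X'\|_F$ of a block scalar matrix $\Lambda$. Then $q=\tr(X'X')=(1+O(\nu))\|X'\|_F^2$, and so $X'=\Lambda+O(\nu)$.

By Gershgorin's theorem, each eigenvalue of $\Lambda$ is within $O(\nu)$ of one of $X'$. The boundary of the
$1/(3q)$-neighborhood of the spectrum of $\Gamma_1$ thus stays at distance at least $1/(4q)$ from the spectrum of
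$\Lambda$. On this contour $(zI-X')^{-1}=(zI-\Lambda)^{-1}+O(\nu)$. Integrating shows that the spectral projector
$P=U\diag(I,0)U^{-1}$ of $X$ satisfies
\[
T^{\T}PT^{-\T}=J+O(\nu),
\]
where $J$ is block scalar with entries $0$ and $1$. The traces of $P$ and $J$ agree, so after reordering $S$ we have
$J=\diag(I,0)$ with the same block sizes.

Write $U=[U_1,U_2]$. The block rows of $U^{-1}$ are $U_1^{\T}P$ and $U_2^{\T}(I-P)$, so $U$ and $U^{-1}$ are $O(1)$.
Moreover $T^{\T}U$ commutes with $J$ up to $O(\nu)$. Hence $T^{\T}U=\diag(T_1^{\T},T_2^{\T})+O(\nu)$, with $T_1,T_2$ and
their inverses $O(1)$. So the two diagonal blocks of $U^{\T}D_iU$ again have the form \eqref{eq:inv}, and its
off-diagonal blocks are $O(\nu)$. This proves the claim.

There are at most $p-1$ splits. Therefore $W$ and $W^{-1}$ are $O(1)$, and the discarded off-diagonal blocks add
up to a residual $O(\nu)$. So \eqref{eq:const} holds with fixed $C,\kappa,c$, and $r=O(\nu)=O(\epsilon)$. For small
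$\delta_0$, both $g_1$ and $g_2-r/\wir$ are bounded below by a positive constant. Finally, \eqref{eq:threshold} follows
from $\delta\ge K\nu$ for a suitable $K\ge1$. \qed

\end{document}
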